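# How Many Candidates per Mode? A Moment Threshold for Mixed Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mixed gradient estimator of Alvo, Russo and Kanoria (2026) in finite-horizon problems with hybrid discrete–continuous actions. Their policies propose one continuous action, called a *candidate*, for each discrete mode. We show that the number $k$ of candidates per mode limits how many moments of the estimator can stay bounded near optimality. Consider their switched linear-quadratic benchmark without coupling between coordinates, with at least $k+2$ modes and at least three periods. Every $\epsilon$-optimal policy whose candidates are continuous in the state backpropagates a gradient with $q$-th central moment $\Omega(\epsilon^{1-q/k})$, for each $q>k$. Their architecture therefore has variance $\Omega(1/\epsilon)$, whatever the networks and even with an exact critic. The exponent is attained on three-period instances.

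The threshold is sharp. Given exact advantages and any $1\le q<k$, every Lipschitz hybrid MDP with bounded costs and compact convex action sets has $\epsilon$-optimal policies whose $q$-th moment is bounded independently of $\epsilon$. Three candidates thus suffice for bounded variance in any dimension. Finally, we give a smooth scalar problem with horizon $T$ in which every $\epsilon$-optimal one-candidate policy has variance at least $(c_0/\epsilon)^T$ for small $\epsilon$. A fictitious binary action reduces this to a polynomial, with no critic.

## 1 Introduction

Differentiable simulation replaces noisy score-function (SF) gradients by pathwise (PW) gradients, obtained by backpropagating through a trajectory. Alvo et al. (2026) extend it to problems whose actions consist of a discrete mode and a continuous control. Their method, Hybrid Policy Optimization (HPO), uses a "towered" policy. One network proposes a continuous candidate for each mode, and a second network samples the mode. The resulting *mixed* gradient is the sum of a PW term and an SF-type cross term.

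The mixed gradient is unbiased, but its usefulness depends on its dispersion. Alvo et al. observe that its variance grows as the discrete policy sharpens, and they propose dropping the cross term near a best response. One could also try a better critic, a larger network or a smoothness penalty. Can such changes keep the estimator well behaved all the way to optimality?

The continuous component poses a separate obstacle. The best control within a mode depends on which modes will be used *later*, and it jumps when that plan changes. A continuous candidate must then pass through poor actions, and near-optimality forces it to do so over a narrow set of states. Backpropagation through that set produces rare, very large gradients. A second candidate for the same mode can take over while the first one jumps, except where both must jump together.

**Main contributions.** We quantify this effect for policies with $k$ candidates per mode. The architecture of Alvo et al. is the case $k=1$. Larger $k$ amounts to listing each mode $k$ times, so their estimator applies unchanged.

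1. **Lower bound.** At a configuration that we call a *junction of order $k$*, every $\epsilon$-optimal policy has a state gradient with $q$-th moment $\Omega(\epsilon^{1-q/k})$ for $q>k$. This holds for every estimator that is unbiased given the state (Theorem 1). Junctions of all orders occur in the uncoupled switched linear-quadratic regulator (S-LQR) benchmark with enough modes, and the exponent is tight at horizon three. A junction of order one occurs in a joint replenishment problem (JRP) with two products (Theorem 2).

2. **Matching threshold.** For bounded Lipschitz problems with compact convex action sets and exact advantages, each moment of order $q<k$ can be kept bounded as $\epsilon\to0$ (Theorem 3). The number of candidates required does not depend on the dimension, the horizon or the number of modes.

3. **Fictitious discrete actions.** In a fully smooth scalar problem, PW gradients have variance exponential in the horizon at every near-optimal one-candidate policy. Adding a redundant mode makes the variance polynomial with raw returns, and bounded with exact advantages (Theorem 4).

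**Overview of related work.** The mixed estimator specializes the calculus of Schulman et al. (2015). PW gradients are known to have large variance in chaotic or stiff systems (Parmas et al., 2018; Metz et al., 2021). The closest calculation is that of Suh et al. (2022), who show that smoothing a step in the model over a width $\nu$ gives variance of order $1/\nu$. Onoda et al. (2026) study how to detect such discontinuities. Our case $k=1$ rests on the same scaling. Here, however, the model is benign within each mode, and near-optimality forces the steepness on *every* policy in the class. Ziemann et al. (2022) prove lower bounds for gradient estimation in unknown linear systems, whereas our simulator is known.

Tang and Hauser (2018) use mixtures of experts to fit discontinuous optimal controls, and Seyde et al. (2021) find that two-point policies perform well in continuous control. He et al. (2026) derive reparameterized estimators for mixture policies and compare their variance with that of SF estimators at a fixed policy. Salmona et al. (2022) show that continuous generators need large Lipschitz constants to fit multimodal laws. We know of no earlier result relating the number of components to the attainable moments of the gradient.

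Our tools are classical. Topological lower bounds on the number of continuous local rules appear in Smale (1987) and Farber (2003). We use the covering lemma of Knaster, Kuratowski and Mazurkiewicz (1929), staggered covers in the style of Ostrand (1965), and averaging over translations in the style of Federer and Fleming (1960). An analogous threshold between integrability and codimension governs the approximation of Sobolev maps (Bethuel, 1991).

**Limited scope.** The lower bounds do not cover clipped gradients, estimators that differentiate a known noise density, or policies that add noise to the continuous action. Theorem 3 is an existence result. It does not bound the size of the policy or show that training finds it. We settle the boundary case $q=k$ only for the instances of Theorem 2(b). Our S-LQR lower bound tolerates sufficiently weak coupling between coordinates, but we do not claim that it covers the coupling used in the experiments of Alvo et al.

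## 2 Problem Description

### 2.1 Hybrid MDPs with exogenous randomness

In each period $t=0,\dots,T-1$, the decision-maker observes $s_t\in\mathbb R^d$ and chooses $a_t=(x_t,b_t)$. The mode $x_t$ belongs to a finite set $\mathcal X$, and $b_t\in\mathcal B^{x_t}\subseteq\mathbb R^p$. The cost is $c(s_t,a_t,\xi_t)$ and the next state is $f(s_t,a_t,\xi_t)$. The initial state $s_0\sim\rho$ and the disturbances $\xi_t$ are mutually independent.

We write $V_t^\pi,Q_t^\pi$ for the undiscounted value functions of a policy and $V_t^*,Q_t^*$ for the optimal ones. The *regret* of an action is $r_t(s,a)=Q_t^*(s,a)-V_t^*(s)$. A policy is *$\epsilon$-optimal* if

$$\mathbb E\big[V_0^\pi(s_0)-V_0^*(s_0)\big]=\sum_t\mathbb E\,r_t(s_t,a_t)\le\epsilon .$$

Superscripts on vectors index coordinates, $|\cdot|$ is the Euclidean or operator norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

### 2.2 Examples

**Example 1 (S-LQR).** Let $d=p$, and partition the coordinates into nonempty groups $\Gamma_1,\dots,\Gamma_J$. The matrix $B_j$ is diagonal, with entries $1$ on $\Gamma_j$ and $0.15$ elsewhere. For $x_t\in[J]$ and $b_t\in\mathbb R^p$,

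$$s_{t+1}=1.1\,s_t+B_{x_t}b_t,\qquad c(s_t,a_t)=|s_t|^2+0.1\,|b_t|^2 .$$

The initial state is uniform on a cube centered at the origin. These are the matrices in the experiments of Alvo et al., with their random perturbation of $1.1I$ removed.

**Example 2 (JRP).** There are two products, the lead time is two, and $T=4$. The state consists of inventory $I_t$ and outstanding orders $O_t$, initially uniform on $[-2,2]^2\times[0,2]^2$. For $x_t\in\{0,1\}$ and $b_t\in\mathbb R_+^2$,

$$I_{t+1}=I_t-\xi_t+O_t,\qquad O_{t+1}=x_tb_t,\qquad c=\ell(I_t-\xi_t)+2x_t,$$

where $\ell(v)=\sum_j[(v^j)^++10(-v^j)^+]$. Demands are $\xi_0=\xi_1=0$, $\xi_2=(1,0)$ and $\xi_3=(1,2)$.

**Example 3 (A smooth scalar problem).** There is one mode, $b_t\in[-1,1]$, and $s_0,\xi_0,\xi_1,\dots$ are standard normal. We set

$$s_{t+1}=b_t+\xi_t,\qquad c(s,b)=1-b^2-b\tanh s .$$

## 3 Policy representation and gradient computation

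**Policy representation.** A *$k$-candidate policy* specifies a continuous map $b_{t,i}:\mathbb R^d\to\mathcal B^x$ for each period $t$ and each index $i=(x,h)\in\mathcal X\times[k]$. It also specifies a distribution $\pi_t(\cdot\mid s)$ over indices, which we call the *gate*. The policy samples $i_t$ from the gate and plays $a_{t,i_t}(s_t)$, where $a_{t,i}(s)=(x,b_{t,i}(s))$. Stationary policies are a special case.

**The mixed gradient.** Let $A_t=Q_t^\pi(s_t,a_t)-V_t^\pi(s_t)$ be the exact advantage, and let $D_t$ be the Jacobian of the selected candidate at $s_t$. Backpropagating the HPO loss gives $G_T=0$ and

$$G_t=\nabla_sc+f_s^\top G_{t+1}+D_t^\top\big(\nabla_bc+f_b^\top G_{t+1}\big)+A_t\,\nabla_s\log\pi_t(i_t\mid s_t). \tag{1}$$

Here $f_s,f_b$ are the Jacobians of $f$, and all derivatives are evaluated along the trajectory. The last summand generates the cross term. For parameters $\kappa$ of the candidates, the mixed estimator is

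$$\sum_t(\partial_\kappa b_{t,i_t})^\top\big(\nabla_bc+f_b^\top G_{t+1}\big). \tag{2}$$

We study $G_0$, which does not depend on the parameterization. It is the signal passed back to any earlier control that moves the initial state. Corollary 1 translates our lower bound to (2).

A policy is *regular* if its candidates, its log-probabilities and $V_0^\pi$ are locally Lipschitz, the derivatives in (1) exist almost surely, $G_0$ is integrable, and

$$\mathbb E[G_0\mid s_0]=\nabla V_0^\pi(s_0)\quad\text{almost surely}. \tag{3}$$

Equation (3) is the unbiasedness property of Alvo et al., applied to a translation of the initial state. For $q\ge1$, define

$$M_{k,q}(\epsilon)=\inf\big\{\mathbb E|G_0-\mathbb EG_0|^q:\ \pi\text{ is a regular, }\epsilon\text{-optimal, }k\text{-candidate policy}\big\}.$$

## 4 Moments above the number of candidates diverge at junctions

### 4.1 A lower bound for every near-optimal policy

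Let $\Delta\subset\mathbb R^d$ be a $k$-simplex with facets $\Delta_1,\dots,\Delta_{k+1}$. Let $Y$ be a closed ball of positive radius about the origin in the subspace orthogonal to $\Delta$, with $Y=\{0\}$ if $k=d$. Put $U=\Delta+Y$.

**Definition 1 (Junction).** A function $r(s,x,b)\ge0$ has a *junction of order $k$ on $U$* if there are $\delta>0$, a mode $x^\circ$, and pairwise disjoint open sets $\Omega_1,\dots,\Omega_{k+1}\subset\mathbb R^p$ such that, for $s\in U$,

$$r(s,x,b)<\delta\quad\Longrightarrow\quad x=x^\circ\ \text{ and }\ b\in\Omega_j\text{ for some }j\text{ with }s\notin\Delta_j+Y .$$

In words, the good actions share one mode and form $k+1$ separate clusters, and cluster $j$ is not good on facet $j$.

**Theorem 1 (Lower bound).** *Suppose that $r_0$ has a junction of order $k$ on $U$, that $V_0^*$ is Lipschitz on $U$, and that $\rho$ has density at least $\rho_{\min}>0$ there. For each $q>k$, there are $c_0,\epsilon_0>0$ with the following property.*

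*Let $\pi$ be an $\epsilon$-optimal $k$-candidate policy, with $0<\epsilon\le\epsilon_0$ and $V_0^\pi$ Lipschitz on $U$. Let $G$ be any random vector with $\mathbb E[G\mid s_0]=\nabla V_0^\pi(s_0)$ almost surely on $\{s_0\in U\}$. Then*

$$\mathbb E|G-v|^q\ge c_0\,\epsilon^{1-q/k}\qquad\text{for every }v\in\mathbb R^d .$$

*In particular, $M_{k,q}(\epsilon)\ge c_0\epsilon^{1-q/k}$. The constants depend on $\rho$ only through $\rho_{\min}$.*

The proof, in Appendix A, has two steps. A covering argument finds, in each $k$-dimensional slice of $U$, a state where all candidates are poor. Near-optimality then forces $V_0^\pi-V_0^*$ to drop by a constant within distance $O(\epsilon^{1/k})$ of that state, on at least half of the slices.

**Remark 1 (Other estimators).** Theorem 1 uses only the conditional mean of $G$. It therefore covers sampled returns with state-dependent baselines, and summation over the gate in place of sampling.

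It can also apply after the cross term is dropped. In Example 1, fix continuously differentiable candidates and let the gate be an exact best response. Then $V_0^\pi$ is the minimum of finitely many continuously differentiable functions, one for each index sequence. The PW-only estimator is the gradient of a minimizing one, so it equals $\nabla V_0^\pi$ almost everywhere.

### 4.2 Both benchmark classes contain junctions

**Theorem 2 (Benchmarks).** *Fix $k\ge1$, and let $\epsilon\to0$.*

*(a) In Example 1 with $T\ge3$ and $J\ge k+2$, the hypotheses of Theorem 1 hold. Hence $M_{k,q}(\epsilon)=\Omega(\epsilon^{1-q/k})$ for $q>k$. The same is true when $1.1I$ is replaced by any sufficiently close matrix.*

*(b) In Example 1 with $T=3$ and $p=J\ge k+2$,*

$$M_{k,q}(\epsilon)=O(1)\ \text{ for }1\le q\le k,\qquad M_{k,q}(\epsilon)=\Theta(\epsilon^{1-q/k})\ \text{ for }q>k .$$

*(c) In Example 2, the hypotheses of Theorem 1 hold with $k=1$. Hence $M_{1,2}(\epsilon)=\Omega(1/\epsilon)$.*

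In the S-LQR, the clusters record which group will be served next. In the JRP, they record whether the current order must last one period or two.

**Corollary 1 (Policy parameters).** *Precede the instance of Theorem 2(a) by one period that starts at state $0$ and adds $N(0,I)$ noise to its transition. Let $\kappa$ be an output bias shared by the candidates of that period. Every $\epsilon$-optimal $k$-candidate policy that is regular from the next period onward has a mixed estimator for $\kappa$ with $q$-th central moment $\Omega(\epsilon^{1-q/k})$, for $q>k$.*

With one candidate per mode, a batch average therefore needs $\Omega(1/\epsilon)$ independent trajectories to keep its mean squared error bounded. Both results are proved in Appendix B.

## 5 Moments below the number of candidates can be kept bounded

A problem may contain many junctions of high order. We now show that they never obstruct moments of order below $k$.

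**Assumption 1.** Each $\mathcal B^x$ is compact and convex, and $c$ is bounded. For every $x$ and $\xi$, the functions $f$ and $c$ are Lipschitz in $(s,b)\in\mathbb R^d\times\mathbb R^p$, with constants $L_f$ and $L_c$. At each $(s,x,b)$, they are differentiable in $(s,b)$ for almost every $\xi_t$.

Define the *open-loop gradient* along a trajectory by $\bar G_T=0$ and $\bar G_t=\nabla_sc+f_s^\top\bar G_{t+1}$. It treats all actions as fixed. Under every policy,

$$|\bar G_t|\le\Lambda:=L_c\sum_{u<T}L_f^u .$$

**Theorem 3 (Upper bound).** *Let Assumption 1 hold and let $1\le q<k$. For every initial law and every $\epsilon>0$, there is a regular, $\epsilon$-optimal, $k$-candidate policy whose estimator (1), with exact advantages, satisfies*

$$\|G_t-\bar G_t\|_q\le\epsilon\quad\text{for all }t .$$

*In particular, $M_{k,q}(\epsilon)\le(2\Lambda+2\epsilon)^q$. If the sets $\mathcal B^x$ coincide, all modes can share the same $k$ candidates.*

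The construction in Appendix C makes each candidate constant on the cells of its own grid, apart from thin walls where it changes value. The grids are staggered, and the gate avoids candidates that are inside a wall. If the walls have relative width $\omega$, all $k$ candidates are inside walls with probability $O(\omega^k)$. At a fixed cell size, their slopes are $O(1/\omega)$. The contribution to the $q$-th moment is then $O(\omega^{k-q})$, which vanishes for $q<k$.

Theorem 3 fails for every $q>k$. To see this, restrict the controls in Example 1 to a box containing all optimal controls along trajectories from the initial cube. Then truncate the cost smoothly outside the reachable set. Assumption 1 now holds. On the cube, $V_0^*$ is unchanged and regrets can only increase, so the junction persists.

## 6 A fictitious discrete action can remove exponential variance

With one mode and one candidate, (1) is the ordinary PW gradient. The steep parts of successive periods can then multiply.

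**Theorem 4 (Exponential separation).** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds in Example 3, for all $T\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(a) Every regular, $\epsilon$-optimal, one-candidate policy has $\operatorname{Var}(G_0)\ge(c_0/\epsilon)^T$.*

*(b) Some regular, $\epsilon$-optimal, two-candidate policy has $\mathbb EG_0^2\le4$. If advantages in (1) are replaced by raw sampled returns, the same policy has $\mathbb EG_0^2\le5\,T^{5/2}\epsilon^{-1/2}$.*

The proof is in Appendix D. Mixed gradients were introduced for problems whose discrete actions prevent full backpropagation. Theorem 4 gives a reason to use them even when full backpropagation is available and unbiased.

## 7 Conclusion

With $k$ candidates per mode and exact advantages, moments of order below $k$ can be kept bounded near optimality in every problem satisfying Assumption 1. Moments of order above $k$ can diverge at every near-optimal policy, already in the S-LQR. For bounded variance, one candidate is not enough and three are. Two suffice in Theorems 2(b) and 4, and whether they always suffice remains open.

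---

**Organization of the appendix.** Appendix A proves the general lower bound, and Appendix B treats the benchmarks. Appendix C proves the upper bound. Appendix D proves the exponential separation. The positive constants $C$ and $c_0$ may change from line to line. They never depend on $\epsilon$, on the policy, or on the scales $\lambda,\tau,\eta,\omega$ of our constructions.

## A Proof of Theorem 1

Fix a junction of order $k$ for a function $r$. Fix also one period's candidate actions $a_i(s)$, with $k$ continuous candidates per mode.

### A.1 Every slice contains a state where all candidates are poor

We use the KKM lemma. Let $F_1,\dots,F_{k+1}$ be closed subsets of a simplex with vertices $v_1,\dots,v_{k+1}$. If $\operatorname{conv}\{v_j:j\in S\}\subseteq\bigcup_{j\in S}F_j$ for every $S$, then the $F_j$ have a common point.

**Lemma 1.** *For every $y\in Y$, some $s\in\Delta+y$ has $r(s,a_i(s))\ge\delta$ for all $i$.*

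*Proof.* Suppose this fails on the slice $\Delta'=\Delta+y$. Let $b_1,\dots,b_k$ be the candidates of mode $x^\circ$, and define

$$N_j=\{s\in\Delta'\setminus(\Delta_j+y):\ b_h(s)\in\Omega_j\text{ for some }h\}.$$

These sets are relatively open, and they cover $\Delta'$ by Definition 1. Let $F_j$ be the set of $s\in\Delta'$ at which $j$ maximizes $\operatorname{dist}(s,\Delta'\setminus N_j)$. The $F_j$ are closed, cover $\Delta'$, and satisfy $F_j\subseteq N_j$.

Let $v_j$ be the vertex opposite the $j$-th facet. The face spanned by $\{v_j:j\in S\}$ lies in facet $j'$ for every $j'\notin S$, so it misses $F_{j'}$. The KKM lemma therefore gives a point in every $N_j$. At that point, $k$ candidates occupy $k+1$ disjoint sets, which is impossible. ∎

### A.2 Small average regret forces a large gradient

**Lemma 2.** *Let $q>k$. There are $c_0,\epsilon_0>0$, depending only on $U$, $\delta$ and $q$, with the following property. Suppose that $g$ is Lipschitz on $U$, that $g(s)\ge\min_ir(s,a_i(s))$, and that $\int_Ug\le\epsilon\le\epsilon_0$. Then*

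$$\|\nabla g-v\|_{L^q(U)}\ge c_0\,\epsilon^{1/q-1/k}\qquad\text{for every }v\in\mathbb R^d .$$

*Proof.* Since $q>k$, the space $W^{1,q}(\Delta)$ embeds in $C(\Delta)$ (Adams and Fournier, 2003, Theorem 4.12). Together with Poincaré's inequality, this gives $\sup|u|\le C_1(\|u\|_{L^1}+\|\nabla u\|_{L^q})$ for Lipschitz functions $u$ on $\Delta$. On a copy $\Delta_a$ of $\Delta$ scaled by $a$, the inequality becomes

$$\sup_{\Delta_a}|u|\le C_1\Big(a^{-k}\|u\|_{L^1(\Delta_a)}+a^{1-k/q}\|\nabla u\|_{L^q(\Delta_a)}\Big). \tag{4}$$

Let $|Y|$ be the $(d-k)$-dimensional volume of $Y$, equal to $1$ if $k=d$. By Markov's inequality, at least half of the slices satisfy $\int_{\Delta+y}g\le2\epsilon/|Y|$. Choose $a$ with $a^k=4C_1\epsilon/(\delta|Y|)$, and take $\epsilon_0$ small enough that $a\le1$.

Contract each such slice by the factor $a$ toward the point given by Lemma 1. The contracted simplex lies in the slice and contains a point where $g\ge\delta$. The first term on the right of (4) is at most $\delta/2$. Hence, for almost every such slice,

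$$\int_{\Delta+y}|\nabla g|^q\ge\Big(\frac{\delta}{2C_1}\Big)^qa^{k-q}.$$

Integrating over $y$ proves the claim for $v=0$.

For general $v$, fix a smooth $\zeta$, compactly supported in the interior of $U$, with $\int\zeta=1$. Integration by parts gives $v=\int\zeta\,(v-\nabla g)-\int g\,\nabla\zeta$. It follows that

$$\|\nabla g\|_{L^q(U)}\le\|\nabla g-v\|_{L^q(U)}+C|v|\le C\big(\|\nabla g-v\|_{L^q(U)}+\epsilon\big).$$

Decreasing $c_0$ and $\epsilon_0$ completes the proof. ∎

*Proof of Theorem 1.* Take $g=V_0^\pi-V_0^*\ge0$. Since $Q_0^\pi\ge Q_0^*$,

$$g(s)\ge\sum_i\pi_0(i\mid s)\,r_0(s,a_{0,i}(s))\ge\min_ir_0(s,a_{0,i}(s)).$$

Moreover, $\int_Ug\le\epsilon/\rho_{\min}$. Conditional Jensen's inequality, Lemma 2 and the Lipschitz bound on $V_0^*$ give

$$\|G-v\|_q\ge\rho_{\min}^{1/q}\,\|\nabla V_0^\pi-v\|_{L^q(U)}\ge c_0\epsilon^{1/q-1/k}-C .$$

For small $\epsilon$, the first term is at least $2C$. Taking $q$-th powers proves the theorem. ∎

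## B Proofs for the benchmark problems

### B.1 Proof of Theorem 2(a)

**Schedules.** The dynamics are deterministic and the last mode is irrelevant. It therefore suffices to optimize over *schedules* $\sigma=(\sigma_0,\dots,\sigma_{T-2})\in[J]^{T-1}$. For a fixed schedule, let $V_\sigma(s)$ be the optimal cost and $\beta_\sigma(s)$ the optimal first control. Completing the square gives

$$r_0(s,x,b)=\min_{\sigma:\,\sigma_0=x}\Big\{V_\sigma(s)-V_0^*(s)+(b-\beta_\sigma(s))^\top H_\sigma(b-\beta_\sigma(s))\Big\}, \tag{5}$$

where $H_\sigma\succeq0.1I$. The function $V_0^*=\min_\sigma V_\sigma$ is locally Lipschitz.

The Riccati recursion separates across coordinates. Define the strictly increasing maps

$$\mathsf S(P)=1+\frac{0.121P}{0.1+P},\qquad \mathsf W(P)=1+\frac{0.121P}{0.1+0.0225P}.$$

Set $P_{T-1}^j=1$. Let $P_t^j=\mathsf S(P_{t+1}^j)$ if $\sigma_t=j$, and $P_t^j=\mathsf W(P_{t+1}^j)$ otherwise. With $m_j(s)=\sum_{l\in\Gamma_j}(s^l)^2$, we have $V_\sigma=\sum_jP_0^jm_j$. For $l\in\Gamma_j$ and $j\ne\sigma_0$,

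$$\beta_\sigma^l(s)=-\frac{0.165\,P_1^j}{0.1+0.0225\,P_1^j}\,s^l. \tag{6}$$

**An exchange argument.** For $P\ge1$, we have $1.11\le\mathsf S(P)<1.121$ and $\mathsf W(P)>1.98$. Suppose that mode $i$ first appears in $\sigma$ at time $t$, and that mode $j$ has not appeared by then. It follows that $P_t^i<P_t^j$, and monotonicity of $\mathsf W$ gives

$$P_u^i<P_u^j\quad\text{for all }u\le t. \tag{7}$$

Swapping $i$ and $j$ throughout $\sigma$ lowers the cost by $(P_0^j-P_0^i)(m_j-m_i)$. Thus $\sigma$ is not optimal at any state with $m_j>m_i$.

**Optimal schedules at a symmetric state.** Number the coordinates so that $j\in\Gamma_j$ for $j\le J$. Let $s^\circ=e_1+\dots+e_{k+1}+2e_J$, and let $\Sigma$ be the set of schedules that are optimal at $s^\circ$. By the exchange argument, every $\sigma\in\Sigma$ starts with mode $J$.

We claim that every $\sigma\in\Sigma$ also uses a mode in $[k+1]$. Otherwise, exchange with mode $1$ rules out all modes with $m_j=0$, so $\sigma$ is constantly $J$. Change $\sigma_1$ to $1$. The coefficient $P_0^J$ stays in $[1.11,1.121)$, so the cost of group $J$ rises by less than $0.044$. The coefficient $P_0^1$ falls from at least $\mathsf W(1.98)>2.6$ to at most $\mathsf W(1.121)<2.1$. This contradicts optimality.

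Let $j(\sigma)$ be the first mode of $[k+1]$ to appear in $\sigma\in\Sigma$. It appears at a time $t\ge1$. Define the disjoint open cones

$$\Omega_j=\{b:\ |b^j|<|b^i|\text{ for all }i\in[k+1]\setminus\{j\}\}.$$

The magnitude of the gain in (6) is strictly increasing in $P_1^j$. Hence (7) gives $\beta_\sigma(s^\circ)\in\Omega_{j(\sigma)}$.

**The junction.** Let $\Delta=s^\circ+a\operatorname{conv}\{e_1,\dots,e_{k+1}\}$, with $\Delta_j$ opposite $s^\circ+ae_j$. On $\Delta_j$, we have $m_j=1<\max_{i\le k+1}m_i$. By the exchange argument, no $\sigma\in\Sigma$ with $j(\sigma)=j$ is optimal there.

Choose $a>0$ small, and then choose $Y$ small. By continuity and compactness:

1. if $\sigma\notin\Sigma$, then $V_\sigma>V_0^*$ on $U$;
2. if $\sigma\in\Sigma$, then $\beta_\sigma(U)\subset\Omega_{j(\sigma)}$;
3. if $\sigma\in\Sigma$, then $V_\sigma>V_0^*$ on $\Delta_{j(\sigma)}+Y$.

These are finitely many open conditions on compact sets, so they hold with a uniform margin. By (5), Definition 1 holds with $x^\circ=J$ and some $\delta>0$.

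The three conditions are invariant under multiplying $U$ by a positive scalar, so we can place $U$ inside the initial cube. Formula (5) holds for any dynamics matrix, and $V_\sigma,\beta_\sigma$ depend continuously on that matrix. With $\Sigma$ and $U$ kept fixed, the conditions therefore survive small perturbations. ∎

### B.2 Proof of Theorem 2(b)

The lower bound is part (a). For the upper bound, fix $q\ge1$ and $\lambda\in(0,1)$.

**First-period candidates.** Fix the first mode $x$. Choosing $j$ as the second mode lowers only the coefficient of coordinate $j$. Thus $V_{(x,j)}(s)$ equals $-(w_js^j)^2$ plus a term independent of $j$, for constants $w_j>0$ depending on $x$. Define

$$d_j(s)=\max_iw_i|s^i|-w_j|s^j|,\qquad Z_{j,h}=\big\{s:\ d_j(s)=0,\ \ \#\{i<j:d_i(s)<j\lambda\}=h-1\big\}.$$

For fixed $h$, these sets are separated. To see this, take $j<j'$, $s\in Z_{j,h}$ and $s'\in Z_{j',h}$, and suppose that $\max_i|d_i(s)-d_i(s')|<\lambda$. Then the $h-1$ indices counted at $s$ are also counted at $s'$, and so is $j$. This gives at least $h$ indices, a contradiction. Since the $d_i$ are Lipschitz, the sets are at least $c_1\lambda$ apart for some constant $c_1>0$.

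For $h\in[k]$, put

$$b_{0,(x,h)}(s)=\sum_j\Big(1-\frac{\operatorname{dist}(s,Z_{j,h})}{c_1\lambda}\Big)^+\beta_{(x,j)}(s),$$

omitting empty sets. This candidate equals $\beta_{(x,j)}$ on $Z_{j,h}$. On the cube, it is bounded by $C$ and is $C/\lambda$-Lipschitz.

Let $Z$ be the set of states where, for some $x$, at least $k+1$ of the $d_i$ are below $J\lambda$. The variables $w_i|s_0^i|$ are independent and have bounded densities, so $\rho(Z)\le C\lambda^k$. If $s\notin Z$ and $(x,j)$ is optimal at $s$, then $s\in Z_{j,h}$ for some $h\le k$. Outside $Z$, some candidate is therefore exactly optimal.

**The rest of the policy.** In period $2$, use zero controls and a uniform gate. In period $1$, let each candidate be the optimal linear control for its mode. For $t=0,1$, set

$$\phi_{t,i}(s)=Q_t^*(s,a_{t,i}(s)),\qquad\pi_t(i\mid s)\propto e^{-\phi_{t,i}(s)/\tau}.$$

The first rule is locally Lipschitz and the later rules are smooth. Since $\rho$ has a density, the product and chain rules show that the policy is regular. All reachable states are bounded uniformly in $\lambda$ and $\tau$.

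**Cost and moments.** We have $\pi_t(i\mid s)\le\exp(-(\phi_{t,i}-\min_l\phi_{t,l})/\tau)$. Hence each conditional moment of $(\phi_{t,i_t}-\min_l\phi_{t,l})/\tau$ is bounded by a constant. It follows that $0\le V_1^\pi-V_1^*\le C\tau$, that $\mathbb E[|A_t/\tau|^{2q}\mid s_t]\le C$, and that the policy is $C(\lambda^k+\tau)$-optimal. Also,

$$\tau|\nabla\log\pi_t(i\mid s)|\le|\nabla\phi_{t,i}|+\sum_l\pi_t(l\mid s)|\nabla\phi_{t,l}|,$$

where $|\nabla\phi_{1,i}|\le C$ and $|\nabla\phi_{0,i}|\le C(1+|\nabla b_{0,i}|)$ almost everywhere. Substituting in (1) gives $\mathbb E[|G_1|^q\mid s_1]\le C$. Cauchy–Schwarz then gives

$$\mathbb E[|G_0|^q\mid s_0=s]\le C\Big(\sum_i\pi_0(i\mid s)\big(1+|\nabla b_{0,i}(s)|\big)^{2q}\Big)^{1/2}. \tag{8}$$

As $\tau\to0$, the gate concentrates on minimizers of $\phi_{0,i}(s)$. Outside $Z$, these have zero regret, so (5) gives $b_{0,i}(s)=\beta_\sigma(s)$ for some $\sigma$. Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. Thus the limit of the right side of (8) is at most $C$ for almost every $s\notin Z$.

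That side is always at most $C\lambda^{-q}$, so bounded convergence gives

$$\limsup_{\tau\to0}\mathbb E|G_0|^q\le C(1+\lambda^{k-q}).$$

Take $\lambda^k$ to be a small multiple of $\epsilon$, and then take $\tau$ small. ∎

### B.3 Proof of Theorem 2(c)

Write $I_0+O_0=(y_1,y_2)$, and suppose that $|y_1|\le0.1$ and $0.4\le y_2\le1.6$. Inventory costs in periods $0$ and $1$ are Lipschitz in the state and independent of the actions, so we omit them. Orders placed after period $1$ arrive too late to matter.

Not ordering in period $0$ costs at least $10(1-y_1)\ge9$. Suppose instead that we order $b$, and let $z=(z_1,z_2)=I_0+O_0+b$. The best costs with and without a second order are

$$\begin{aligned}
4+\ell(z-(1,0))+\textstyle\sum_j(z_j-2)^+&\ \ge\ 4+y_2+|z_1-1|,\\
2+\ell(z-(1,0))+\ell(z-(2,2))&\ \ge\ 5+|z_1-2|.
\end{aligned}$$

Equality holds at $z=(1,y_2)$ and $z=(2,2)$, respectively. The optimal cost is therefore $\min\{4+y_2,5\}$.

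An action with regret below $1/4$ thus has $x=1$. It also satisfies either $b^1<3/2$ and $y_2<5/4$, or $b^1>3/2$ and $y_2>3/4$. Let $\Delta$ be the segment on which $O_0=(1,1)$, $y_1=0$ and $y_2\in[1/2,3/2]$. Let $\Delta_1$ be its endpoint with $y_2=3/2$, and let $Y$ have radius $1/20$. Definition 1 holds with $\delta=1/4$, $\Omega_1=\{b^1<3/2\}$ and $\Omega_2=\{b^1>3/2\}$. The set $U$ lies in the support of $\rho$. ∎

### B.4 Proof of Corollary 1

Let $(x,b)$ be the action in the added period, so that the next state has law $N(B_xb,I)$. By (2), the estimator for $\kappa$ is $\hat g=0.2b+B_xG_0$.

Costs are nonnegative, so $\mathbb E|b|^2\le C$ for $\epsilon\le1$. The suboptimality of the continuation, conditional on $(x,b)$, has mean at most $\epsilon$. By Markov's inequality, with probability at least $1/2$ we have $|b|^2\le4C$ and a $4\epsilon$-optimal continuation. On this event, the density of the next state is uniformly bounded below on $U$. Since

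$$|\hat g-v|\ge0.15\,\big|G_0-B_x^{-1}(v-0.2b)\big|,$$

applying Theorem 1 conditionally on $(x,b)$ proves the claim. ∎

## C Proof of Theorem 3

### C.1 A construction for one period

**Lemma 3.** *Let the sets $\mathcal B^x$ be compact and convex, and let $\mathcal N$ be a finite set of actions. Let $r(s,a)$ be bounded and $L$-Lipschitz in $(s,b)$, with $\min_{a\in\mathcal N}r(s,a)=0$ for all $s$. Fix a probability law $\mu$ on $\mathbb R^d$, an exponent $1\le q<k$, and $\delta>0$.*

*There is a $k$-candidate rule whose candidates and log-probabilities are globally Lipschitz and differentiable $\mu$-almost everywhere, and which satisfies*

$$\|R\|_q\le\delta,\qquad\|\nabla b_i(s)\|_q\le\delta,\qquad\big\|(R-\mathbb E[R\mid s])\,\nabla\log\pi(i\mid s)\big\|_q\le\delta .$$

*Here $s\sim\mu$, $i\sim\pi(\cdot\mid s)$ and $R=r(s,a_i(s))$.*

*Proof.* **The rule.** Fix $\eta,\omega\in(0,1)$, and draw $z$ uniformly from $[0,1]^d$. For $h\in[k]$, define

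$$u_h(s)=\min_{j\le d}\operatorname{dist}\big(s^j/\eta+z^j+h/k,\ \mathbb Z\big).$$

The components of $\{u_h>0\}$ are cubes of side $\eta$, which we call the cells of grid $h$. Label each cell $K$ by an action $(x_K,\beta_K)\in\mathcal N$ for which $r$ vanishes at the center of $K$. Break ties in a fixed order.

For $i=(x,h)$, let $u_i=u_h$ on the cells of grid $h$ with $x_K=x$, and let $u_i=0$ elsewhere. Fix default actions $\beta^x\in\mathcal B^x$, and set

$$b_i=\beta^x+\min\{1,u_i/\omega\}(\beta_K-\beta^x),\qquad v_i=u_i+\omega,\qquad\pi_i=\frac{v_i^{k+1}}{\sum_lv_l^{k+1}}.$$

Here $K$ is the cell of grid $h$ containing $s$, and $b_i=\beta^x$ wherever $u_i=0$. Each $v_i$ is $1/\eta$-Lipschitz. The candidates are feasible by convexity, and both $b_i$ and $\log\pi_i$ are $C/(\eta\omega)$-Lipschitz. For each fixed $s$, they are differentiable at $s$ for almost every $z$.

**The walls rarely meet.** Let $w=\max_iv_i=\omega+\max_hu_h$. Fix $s$, and suppose that $w<a\le1/(2k)$. For every $h$, some coordinate $j_h$ then has $s^{j_h}/\eta+z^{j_h}+h/k$ within $a$ of an integer. The $j_h$ are distinct, because the offsets $h/k$ are at least $1/k$ apart modulo one.

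Independence of the coordinates of $z$ and a union bound give $\mathbb P_z(w<a)\le(2da)^k$. Enlarging the constant, we have $\mathbb P_z(w<a)\le Ca^k$ for all $a>0$. Integrating this bound, and using $q<k$ and $w\ge\omega$, gives

$$\mathbb E_zw^{-q}\le C,\qquad\mathbb E_z(\omega/w)^{k+1}\le C\omega^k. \tag{9}$$

Call an index *settled* at $s$ if $u_i(s)>\omega$. A settled candidate is locally constant and plays the label of its cell. Let $\nu(s)$ be the total probability of the unsettled indices. These have $v_i\le2\omega$, so $\nu\le C(\omega/w)^{k+1}$ and $\mathbb E_z\nu\le C\omega^k$.

**The score.** Since $\pi_i\le(v_i/w)^{k+1}\le(v_i/w)^q$, Jensen's inequality gives

$$\sum_i\pi_i|\nabla\log\pi_i|^q\le C\eta^{-q}\sum_i\pi_iv_i^{-q}\le C(\eta w)^{-q}. \tag{10}$$

**The regret.** Define

$$E_\eta=\{s:\ 0<r(s,a)\le L\sqrt d\,\eta\text{ for some }a\in\mathcal N\}.$$

This set does not depend on $z$ or $\omega$. Because $\mathcal N$ is finite, it decreases to the empty set as $\eta\to0$, so $\mu(E_\eta)\to0$.

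A settled index has $0\le R\le L\sqrt d\,\eta$, and it has $R=0$ outside $E_\eta$. Consequently,

$$|R|\le C\big(\eta\mathbf 1_{E_\eta}+\mathbf 1\{i\text{ unsettled}\}\big),\qquad|\mathbb E[R\mid s,z]|\le C\big(\eta\mathbf 1_{E_\eta}+\nu\big).$$

In the product with the score, use (10) for the terms containing $\eta\mathbf 1_{E_\eta}$. For the others, use $|\nabla\log\pi_i|\le C/(\eta\omega)$ and $\nu^q\le\nu$. Conditional on $s$ and $z$, the three $q$-th moments in the lemma then sum to at most

$$C\big(\eta^q+\mathbf 1_{E_\eta}w^{-q}+\nu\,(\eta\omega)^{-q}\big).$$

By (9), the expectation of this quantity over $s$ and $z$ is at most

$$C\big(\eta^q+\mu(E_\eta)+\eta^{-q}\omega^{k-q}\big).$$

Choose $\eta$, and then $\omega$, to make it smaller than $\delta^q/2$. By Markov's inequality and Fubini's theorem, some fixed $z$ satisfies both the moment bounds and $\mu$-almost everywhere differentiability. ∎

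If the sets $\mathcal B^x$ coincide, use a common default action and replace $u_i$ by $u_h$ in the definition of $b_i$ only. The candidates are then shared across modes, and every estimate above still holds.

### C.2 Combining the periods

**Discretization.** Let $\mathcal N$ consist of a finite net of each $\{x\}\times\mathcal B^x$. Let $\tilde V_t$ be the optimal value when actions are restricted to $\mathcal N$. By backward induction, each $Q_t^*$ is Lipschitz in $(s,b)$. A fine enough net therefore gives $\tilde V_0\le V_0^*+\epsilon/2$.

For every action $a$, define

$$\tilde r_t(s,a)=\mathbb E\big[c(s,a,\xi_t)+\tilde V_{t+1}(f(s,a,\xi_t))\big]-\tilde V_t(s).$$

These functions satisfy the hypotheses of Lemma 3. Write $R_t=\tilde r_t(s_t,a_t)$ and $R_{>t}=\sum_{u>t}R_u$. Telescoping gives $\mathbb E[V_0^\pi-\tilde V_0]=\sum_t\mathbb ER_t$ and

$$A_t=R_t-\mathbb E[R_t\mid s_t]+\mathbb E[R_{>t}\mid s_t,i_t]-\mathbb E[R_{>t}\mid s_t]. \tag{11}$$

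**Choice of rules.** Fix $\delta>0$, and choose the rules forward in time. The rules before period $t$ determine the law of $s_t$. Apply Lemma 3 to that law and to $\tilde r_t$, with tolerance

$$\delta_t=\frac{\delta}{K_0\cdots K_{t-1}}.$$

Then let $K_t\ge1$ be a uniform bound on $|\nabla\log\pi_t|$ and on $L_f(1+|\nabla b_{t,i}|)$. Note that $K_t\delta_u\le\delta_t$ for $u>t$. The resulting policy is $(\epsilon/2+T\delta)$-optimal.

**The gradient.** Subtracting the open-loop recursion from (1) gives

$$G_t-\bar G_t=(f_s+f_bD_t)^\top(G_{t+1}-\bar G_{t+1})+e_t,$$

where

$$e_t=D_t^\top\big(\nabla_bc+f_b^\top\bar G_{t+1}\big)+A_t\nabla\log\pi_t(i_t\mid s_t).$$

Lemma 3 and (11) imply

$$\|e_t\|_q\le(L_c+L_f\Lambda)\delta_t+\delta_t+2K_t\sum_{u>t}\delta_u\le C_2\delta_t,$$

with $C_2=L_c+L_f\Lambda+1+2T$. Since $|f_s+f_bD_t|\le K_t$,

$$\|G_t-\bar G_t\|_q\le\sum_{u\ge t}K_t\cdots K_{u-1}\,C_2\delta_u\le TC_2\delta .$$

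Taking $\delta=\epsilon/(2TC_2)$ gives both required bounds.

**Regularity.** The gates are bounded away from zero, so every index sequence has positive probability. Also, $\xi_t$ is independent of $(s_t,a_t)$. Hence, for almost every $(s_0,\xi)$ and every index sequence, all maps are differentiable along the trajectory. Now

$$V_0^\pi(s_0)=\mathbb E_\xi\sum_{i_0,\dots,i_{T-1}}\Big(\prod_t\pi_t(i_t\mid s_t)\Big)\sum_tc(s_t,a_t,\xi_t).$$

The integrand is Lipschitz in $s_0$, uniformly in $\xi$, so we may differentiate under the expectation. The product rule gives the PW term plus the scores weighted by total cost. Each score has conditional mean zero given the history before its action. The tower property therefore lets us replace its weight by $A_t$, which proves (3). ∎

## D Proof of Theorem 4

The function $b\mapsto\mathbb E|\tanh(b+\xi_t)|$ is even and increases with $|b|$. Backward induction shows that $b=\operatorname{sign}(s)$ is optimal, and that $V_t^*(s)$ equals $-|\tanh s|$ plus a constant. It also shows that

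$$r_t(s,b)\ge r(s,b):=1-b^2+|\tanh s|-b\tanh s,$$

with equality for $b=\pm1$.

**Part (a).** The function $r$ has a junction of order one on $[-1,1]$. Take $\delta=1/2$, $\Delta_1=\{-1\}$, $\Delta_2=\{1\}$, $\Omega_1=(0,\infty)$ and $\Omega_2=(-\infty,0)$.

Let $\mathcal F_t$ be generated by $s_0,\dots,s_{t-1}$. Given $\mathcal F_t$, the density of $s_t$ on $[-1,1]$ is at least $e^{-2}/\sqrt{2\pi}$. Thus $g_t(s)=r(s,b_t(s))$ satisfies $\int_{-1}^1g_t\le C\epsilon$ for every $t$. Lemma 2 gives

$$\|g_t'-v\|_{L^2[-1,1]}\ge c_0\epsilon^{-1/2}\quad\text{for all }v .$$

Almost everywhere, $|g_t'|\le2+3|b_t'|$ and $|G_{T-1}-g_{T-1}'(s_{T-1})|\le1$. For $\epsilon$ below an absolute constant, we obtain

$$\mathbb E\big[b_t'(s_t)^2\mid\mathcal F_t\big]\ge\frac{c_0}{\epsilon},\qquad\inf_v\mathbb E\big[(G_{T-1}-v)^2\mid\mathcal F_{T-1}\big]\ge\frac{c_0}{\epsilon}. \tag{12}$$

Here $f_s=0$, $f_b=1$, and there is no score term. Unrolling (1) gives

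$$G_0=H+G_{T-1}\prod_{t<T-1}b_t'(s_t),$$

where $H$ and the product are $\mathcal F_{T-1}$-measurable. Apply the second bound in (12), and then apply the first bound $T-1$ times. This yields $\mathbb E(G_0-v)^2\ge(c_0/\epsilon)^T$ for every $v$.

**Part (b).** Use the constant candidates $b=\pm1$ and the gate $\pi_t(b\mid s)=(1+e^{-bs/\tau})^{-1}$, with $\tau=\sqrt{\epsilon/(2T)}$. This policy is smooth and has bounded scores, so it is regular.

Every state has density at most $1/2$. The wrong sign is chosen with probability at most $e^{-|s|/\tau}$, and it has regret at most $2|s|$. The expected regret in each period is therefore at most $\int|s|e^{-|s|/\tau}ds=2\tau^2$, so the policy is $\epsilon$-optimal.

Since $D_0=0$ and $f_s=0$,

$$G_0=-b_0\operatorname{sech}^2s_0+A_0S,\qquad S=\partial_s\log\pi_0(b_0\mid s_0),$$

where $\mathbb E[S^2\mid s_0]\le\tau^{-2}e^{-|s_0|/\tau}$. By symmetry, both actions have the same continuation value, so $|A_0|\le2|s_0|$. Hence

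$$\mathbb E[A_0^2S^2]\le2\tau^{-2}\int s^2e^{-|s|/\tau}ds=8\tau .$$

For $\epsilon\le1/32$, this gives $\|G_0\|_2\le2$.

The raw return is at most $T$ in absolute value, and $\mathbb ES^2\le1/\tau$. Using it in place of $A_0$ gives

$$\mathbb EG_0^2\le2+2T^2/\tau\le5\,T^{5/2}\epsilon^{-1/2}.\qquad∎$$
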